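# The Sparsity–Distortion Trade-off of Vandermonde Frames

Claude

*Autonomous unpublished manuscript*

*Abstract*— We ask how well Vandermonde frames approximate signals that are not sparse. Let $D_V(\epsilon,r)$ be the least average distortion attainable, as $N\to\infty$, with $\epsilon N$ elements of a Vandermonde frame of $rN$ vectors in $\mathbb C^N$. We find a transition at $\epsilon=1/2$. For $\epsilon\le1/2$, the distortion equals $(1-2\epsilon)^2+1/r$ up to logarithmic factors, so below the transition no amount of redundancy makes it vanish. For $1/2\le\epsilon<1$ it equals $r^{-\epsilon/(1-\epsilon)+o(1)}$, which matches the exponent in the lower bound of Akçakaya and Tarokh for arbitrary frames.

For fixed $\epsilon$ and $r$, approximations meeting our upper bounds can be computed using $O(N\log N)$ operations.

*Index Terms*— Vandermonde frames, sparse representations, redundancy, distortion, rational interpolation

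## I. INTRODUCTION

LET $\lambda_1,\dots,\lambda_M$ be distinct non-zero complex numbers, with $M\ge N$. The vectors $(1,\lambda_j,\dots,\lambda_j^{N-1})$ form the *Vandermonde frame* with *nodes* $\lambda_j$. Akçakaya and Tarokh [1] showed that a combination of at most $N/2$ of these vectors has unique sparse coefficients, which a Reed–Solomon decoder recovers.

The second half of [1] concerns arbitrary frames $\mathcal F$ and signals that are not sparse. If the rows of $\mathbf F$ are the $M=\lfloor rN\rfloor$ frame vectors and $L=\lfloor\epsilon N\rfloor$, the average distortion is
$$D(\mathcal F)=\frac1N\,\mathbb E\min_{\|\mathbf c\|_0\le L}\|\mathbf r-\mathbf{cF}\|^2,$$
where $\mathbf r$ is uniform on the sphere of radius $\sqrt N$. By homogeneity, $\mathbf r$ may equally be a standard complex Gaussian vector. Corollary 3.6 of [1], together with $2^{rH(\epsilon/r)}\le(er/\epsilon)^\epsilon$, gives for every sequence of frames
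$$\liminf_{N\to\infty}D(\mathcal F)\ge(1-\epsilon)\left(\frac{\epsilon^2}{er}\right)^{\epsilon/(1-\epsilon)}.\tag{1}$$

We ask how the frames of the first half perform under the measure of the second. Define
$$D_V(\epsilon,r)=\limsup_{N\to\infty}\ \inf_{\mathcal F\text{ Vandermonde}}D(\mathcal F).$$
This is at most $1$ and is non-increasing in both arguments. For $0<\epsilon\le1/2$ and $r\ge1$, we prove that
$$\frac{\theta}{30}\le D_V(\epsilon,r)\le C\,\theta\ln^{13}\frac3\theta,\qquad\theta=(1-2\epsilon)^2+\frac1r,\tag{2}$$
where $C$ is an absolute constant. For fixed $1/2\le\epsilon<1$, we prove that
$$D_V(\epsilon,r)=r^{-\epsilon/(1-\epsilon)+o(1)}\qquad\text{as }r\to\infty.\tag{3}$$
Thus Vandermonde frames attain the exponent of (1) exactly when $\epsilon\ge1/2$. This range meets the uniqueness range of [1] in a single point. The encoders behind (2) and (3) use one FFT and $O(N)$ table lookups, with tables depending only on $\epsilon$ and $r$. For $\epsilon\ge1/2$, this answers at the level of the exponent the request in [1] for optimal frames with fast algorithms.

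Little seems to have been known about $D_V$. Keeping the largest Fourier coefficients gives $D_V\le1-\epsilon+\epsilon\ln\epsilon$. Prony's method represents almost every signal by $\lceil N/2\rceil$ exponentials, but its nodes depend on the signal. The lower bounds of [1] and of Fletcher et al. [2] apply to general frames and tend to zero as $r$ grows. Ostrovskii [3] determines the risk of denoising exponential sums with arbitrary nodes up to logarithmic factors, which does not resolve the behavior near $\epsilon=1/2$.

The closest work we know is by Belov, Borichev and Kuznetsov [4]. They approximate Gaussian random functions by exponentials whose real, signal-dependent frequencies have less than the critical density. They do so by representing random sequences on the integers by Cauchy kernels, as we do. On the geometric side, Klartag [5] compares Gaussian neighborhoods of holomorphic zero sets with those of flats of the same codimension. Such a comparison could give at best $1-2\epsilon$ here. To obtain the square we exploit the large degree of the relevant variety.

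The paper is organized as follows. Section II reduces the problem to rational approximation on short blocks and shows that rational interpolation of noise is well conditioned. Section III proves (2), Section IV proves (3), and Section V concludes.

## II. VANDERMONDE FRAMES AND RATIONAL INTERPOLATION

Throughout, $m$ is a sufficiently large integer and $[m]=\{1,\dots,m\}$. The letters $C,c$ denote positive constants that may change from line to line. We write $m^{O(1)}$ for a quantity *between* $m^{-C}$ and $m^C$. A standard Gaussian vector in $\mathbb C^m$ has density $\pi^{-m}e^{-\|\mathbf w\|^2}$.

### A. Connection with Rational Functions

Fix distinct points $x_1,\dots,x_m$. We say that $f=p/q$ has *type* $(a,b)$ if $\deg p=a$, $q$ is monic of degree $b$ with simple roots, $p$ and $q$ are coprime, and no $q(x_j)$ vanishes. Such pairs form a Zariski open subset of $\mathbb C^{a+b+1}$. Two such functions that agree at $a+b+1$ points are equal. Evaluation at any $a+b+1$ of the points is therefore an injective rational map between spaces of equal dimension, and hence a biholomorphism onto an open set of full measure. In particular, almost all data have a unique interpolant of type $(a,b)$.

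If $\omega^N=1$, then
$$\sum_{t=0}^{N-1}\lambda^t\omega^{-t-1}=\frac{1-\lambda^N}{\omega-\lambda}.\tag{4}$$
So after a unitary change of coordinates, every combination of $L$ Vandermonde vectors is a limit of value vectors of functions of type $(L-1,L)$ at the $N$th roots of unity.

The next lemma goes in the opposite direction. For finite $Z\subset\mathbb C\setminus\mathbb Z$, let $\mathcal R(Z)$ be the space of functions $c_0+\sum_{z\in Z}c_z/(x-z)$. We write $\deg f$ for the number of poles of $f$.

*Lemma 2.1:* Let $\mathbf w\in\mathbb C^m$ be standard Gaussian, and let $f\in\mathcal R(Z)$ be random and jointly distributed with $\mathbf w$. Suppose that $0<\Delta\le1\le B$ and
$$\mathbb E\deg f\le\ell,\qquad\mathbb E\sum_{j\in[m]}|f(j)-w_j|^2\le\Delta,\qquad\sup_{j\in\mathbb Z}|f(j)|\le B.$$
Put $\ell_0=C\ln m\,\ln(mB/\Delta)$. If $\epsilon m>\ell+\ell_0$, $r\ge1$ and $rm\ge|Z|+\ell_0$, then $D_V(\epsilon,r)\le5\Delta/m$. This distortion is attained using one FFT and $O(N)$ table lookups.

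*Proof:* The functions bounded by $B$ on $\mathbb Z$ with poles in a given subset of $Z$ form a compact set. At an arbitrarily small cost in error, we may therefore take $f$ from a finite list. Cut a large cube in $\mathbb C^m$ into small cubes. Divide each into boxes assigned to the entries of the list, in proportion to their conditional probabilities, and put $f=0$ outside the large cube. Now $f$ is a table lookup on $\mathbf w$, with mean squared error at most $3\Delta/2$ and mean degree at most $\ell$.

We next build a cutoff using Newman's product [6]. Let $y=(x-\frac12)(m+\frac12-x)$ and
$$\mathcal B=\Big(1-\frac y{m^2}\Big)\prod_{0\le i\le2\log_2m}\frac{2^i-y}{2^i+y}.$$
On $[m]$ we have $1\le y\le m^2$, so $|\mathcal B|\le1/3$. On the other integers $y\le-1$, so $|\mathcal B|\ge\max(2,|y|/m^2)$. Put $\chi=1/(1+\beta\mathcal B^\nu)$, where $|\beta|=1$ is chosen so that the poles of $\chi$ are simple and avoid $Z$. Then $\chi(\infty)=0$ and
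$$\sum_{j\in\mathbb Z}|\chi(j)-1_{[m]}(j)|\le Cm^22^{-\nu}\le\frac{\sqrt{\Delta/m}}B\tag{5}$$
for some $\nu=O(\ln(mB/\Delta))$. Thus $\deg\chi\le\ell_0$.

Write the Gaussian signal as $r_t=N^{-1/2}\sum_{j=1}^Nw_je^{2\pi\mathrm ijt/N}$. For $0\le b<\lfloor N/m\rfloor$, let $f_b$ be the function assigned to $(w_{bm+1},\dots,w_{bm+m})$, and put
$$F(x)=\sum_b(\chi f_b)(x-bm)=\sum_z\frac{c_z}{x-z}.$$
The poles lie in a fixed set of at most $rN$ non-integers. By the law of large numbers, $F$ has at most $\epsilon N$ poles with probability tending to $1$.

The $j$th Fourier coefficient of $e^{2\pi\mathrm izs}$ on $[0,1]$ is a non-zero constant times $1/(j-z)$. Since $\sum_j|F(j)|<\infty$, it follows that
$$\sum_{j\in\mathbb Z}F(j)e^{2\pi\mathrm ijs}=\sum_zc_z'e^{2\pi\mathrm izs}\qquad(0\le s\le1).$$
Sample at $s=t/N$ and divide by $\sqrt N$. This gives a combination $\hat{\mathbf r}$ of Vandermonde vectors with nodes $e^{2\pi\mathrm iz/N}$. We pad the fixed set of nodes to size $M$. By Parseval's identity,
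$$\|\mathbf r-\hat{\mathbf r}\|^2=\sum_{j=1}^N\Big|w_j-\sum_{n\in\mathbb Z}F(j+nN)\Big|^2.$$
For fixed $j$, the integers $j+nN-bm$ are distinct. By (5), the inner sum is within $\sqrt{\Delta/m}$ of $f_b(j-bm)$ if $j$ lies in block $b$. For the fewer than $m$ remaining indices, it is within the same distance of $0$. Hence $\mathbb E\|\mathbf r-\hat{\mathbf r}\|^2/N\le5\Delta/m+o(1)$. When $F$ has too many poles we output zero, which costs $o(1)$ by Cauchy–Schwarz. $\square$

### B. Conditioning of the Interpolant

Take $x_j=j$. Let $J\subseteq[m]$ have $2n+1$ elements, and put $\Omega(x)=\prod_{j\in J}(x-j)$. Write the interpolant of type $(n,n)$ to $\mathbf w\in\mathbb C^J$ as
$$f=\frac pq=c_0+\sum_{i=1}^n\frac{c_i}{x-z_i}.$$
We call $f$ *regular* if the following hold, with the absolute constants supplied by the next proof.

- *(R1)* $|c_0|,|z_i|\le m^C$, $|\operatorname{Im}z_i|\ge m^{-25}$ and $|c_i|=m^{O(1)}$.
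- *(R2)* $|q(x)|^2\le m^C|\Omega(x)|/\operatorname{dist}(x,J)$ for $x\notin J$. Also $|q'(z_i)|^2=m^{O(1)}|\Omega(z_i)|$, and $|q(l)|^2=m^{O(1)}|\Omega(l)|$ for $l\in[m]\setminus J$.
- *(R3)* The derivatives of $c_0,c_i,z_i$ with respect to each $w_j$ have modulus at most $m^C$.

*Lemma 2.2:* There are sets $E_j\subset\mathbb C^J$, $j\in J$, with two properties. Almost every complex line parallel to the $j$th axis meets $E_j$ in area at most $m^{-13}$. Almost every $\mathbf w\notin\bigcup_jE_j$ with $\|\mathbf w\|_\infty\le m$ has a regular interpolant. In particular, standard Gaussian data have a regular interpolant with probability at least $1-m^{-10}$.

*Proof:* Put $g_l=q(l)^2/\Omega'(l)$ and $g=\max_{l\in J}|g_l|$. The functions $q^2/\Omega$, $pq/\Omega$ and $p^2/\Omega$ vanish at infinity and have residues $g_l$, $g_lw_l$ and $g_lw_l^2$. Since $\sum g_l=1$, we have $g\ge1/m$. Lagrange interpolation of the polynomial $q^2\,\partial f/\partial w_l$ gives
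$$\frac{\partial f(x)}{\partial w_l}=\frac{g_l\,\Omega(x)}{(x-l)q(x)^2}.\tag{6}$$

Suppose that $\|\mathbf w\|_\infty\le m$ and $|g_j|=g$, and let a dot denote $\partial/\partial w_j$. Comparing double poles in (6) gives
$$\dot z_i=\frac{g_j\,\Omega(z_i)}{(z_i-j)\,p(z_i)q'(z_i)}.\tag{7}$$
Let $l_0\in J$ be nearest to $z_i$, and consider
$$H=\frac{(x-j)(p-w_{l_0}q)q}{\Omega}=\text{const}+\sum_{l\ne l_0}\frac{g_l(w_l-w_{l_0})(l-j)}{x-l}.$$
By (7), $H'(z_i)=g_j/\dot z_i$. For $l\ne l_0$ we have $|z_i-l|\ge1/2$, and so $1+|z_i|\le Cm|z_i-l|$. Therefore
$$V_i:=\frac{|\dot z_i|}{1+|z_i|^2}\ge c\,m^{-5}.\tag{8}$$

Two functions of type $(n,n)$ that share a pole and agree at $2n$ points are equal. So as $w_j$ alone varies, each point is a pole at most once. For every Borel set $E$, a change of variables gives
$$\int\sum_i1_E(z_i)V_i^2\,d^2w_j\le\int_E\frac{d^2z}{(1+|z|^2)^2}.\tag{9}$$
Let $E_j$ consist of the data with $\|\mathbf w\|_\infty\le m$ and $|g_j|=g$ for which some pole has $V_i>m^7$, $|z_i|>m^{25}$ or $|\operatorname{Im}z_i|<m^{-25}$. By (8) and (9), its sections have area at most $\pi m^{-14}+Cm^{-15}\le m^{-13}$.

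Now let $\mathbf w\notin\bigcup E_j$, and put $G_i=g|\Omega(z_i)|$. By (7), $|p(z_i)q'(z_i)|\ge m^{-C}G_i$. Partial fractions give
$$|p(x)|^2+|q(x)|^2\le2m^3g|\Omega(x)|/\operatorname{dist}(x,J).\tag{10}$$
On the disk $|x-z_i|\le m^{-26}$, the modulus of $\Omega$ varies by a bounded factor. By Cauchy's estimates, $p$, $q'$ and $q''$ are at most $m^C\sqrt{G_i}$ on the disk of half that radius. Hence both $|p(z_i)|$ and $|q'(z_i)|$ equal $m^{O(1)}\sqrt{G_i}$, and $|c_i|=m^{O(1)}$. Evaluating $f$ at a point of $J$ bounds $c_0$. This proves (R1).

By Taylor's theorem, there is $\rho=m^{-C}$ such that $|q(x)|\ge\frac12|q'(z_i)||x-z_i|$ for $|x-z_i|\le2\rho$. The disks of radius $\rho$ about the poles are therefore disjoint. On their boundaries,
$$g\left|\frac{\Omega(x)}{(x-l)q(x)^2}\right|\le m^C\qquad(l\in J).$$
By the maximum principle, this holds everywhere outside the disks. At infinity it gives $g\le m^C$, and on $[m]\setminus J$ it bounds $|q|^2/|\Omega|$ from below. With (10), this proves (R2). It also bounds (6) at infinity and on the circles. Cauchy integrals then bound the derivatives of $c_i$ and, since $|c_i|\ge m^{-C}$, those of $z_i$. This proves (R3). $\square$

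## III. SPARSITY AT MOST ONE HALF

### A. The Cost of Lowering the Degree

Fix distinct points $x_1,\dots,x_m$ and an integer $b\ge1$. For $0\le k\le m-b-1$, let $X_k\subset\mathbb C^m$ be the set of value vectors of functions of type $(m-b-1-k,b)$. It is a complex submanifold of dimension $d=m-k$. It is invariant under non-zero scalars and is a graph over any $d$ coordinates. Define
$$I_k(\phi)=\pi^{-d}\int_{X_k}\phi\,e^{-\|\mathbf v\|^2}d\mathrm{vol}=\pi^{-d}\sum_{|T|=k}\int\phi(\mathbf v)e^{-\|\mathbf v\|^2}d\mathbf v_{T^c}.\tag{11}$$
The second equality is the Cauchy–Binet formula, and it shows that $I_k(1)$ is finite. Let $\mu_k=I_k/I_k(1)$. Then $\mu_0$ is the standard Gaussian measure. By homogeneity, $\|\mathbf v\|^2$ has the gamma distribution of shape $d$ under $\mu_k$.

We compare $\mu_k$ with $\mu_{k+1}$ by a form of the Poincaré–Lelong formula, applied one curve at a time. Assume that $k\le m-b-2$.

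*Lemma 3.1:* There is a holomorphic one-form $\alpha$ on $X_k$, whose value on the radial vector field is $b+k+1$, with the following property. Let $|S|=k+1$. For almost every $\mathbf v_{S^c}$, the fiber of $X_k$ over $\mathbf v_{S^c}$ is, up to finitely many points, a smooth curve $\Gamma$ that is closed in $\mathbb C^m$. On $\Gamma$ the coordinates $v_j$, $j\in S$, are Möbius functions of one another. The curve contains the point $\boldsymbol\zeta$ of $X_{k+1}$ over $\mathbf v_{S^c}$, and
$$\alpha|_\Gamma=\sum_{j\in S}\frac{dv_j}{v_j-\zeta_j}.$$

*Proof:* Let $a=m-b-1-k$, let $p_a$ be the leading coefficient of $p$, and put
$$\Psi=p_a^{k+1}\prod_{q(z)=0}p(z)\Big/\prod_{j=1}^mq(x_j),\qquad\alpha=d\Psi/\Psi.$$
Since $\Psi$ is homogeneous of degree $b+k+1$ in $p$, Euler's identity gives the radial value.

Let $P_0/Q_0$ be the interpolant of type $(a-1,b)$ on $S^c$. The linear equations $p(x_j)=v_jq(x_j)$, $j\notin S$, with $q$ monic of degree $b$, have a unique solution with $p_a=0$. Their solutions with $\deg p\le a$ therefore form a line $(p,q)=(P_0,Q_0)+t(P_1,Q_1)$, where $t=p_a$ and $\deg Q_1<b$. Comparing zeros and leading coefficients gives
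$$P_1q-pQ_1=P_1Q_0-P_0Q_1=\prod_{l\notin S}(x-x_l).\tag{12}$$
So $p/q$ has type $(a,b)$ for all but finitely many $t$. For $j\in S$,
$$v_j-\zeta_j=\frac{t\prod_{l\notin S}(x_j-x_l)}{Q_0(x_j)\,q(x_j)},$$
which is a non-constant Möbius function of $t$.

Finally, multiply (12) over the roots $z$ of $q$. The resultant $\prod_zQ_1(z)$ does not depend on $t$, because $q\equiv Q_0$ modulo $Q_1$. Hence $\prod_zp(z)$ is a constant times $\prod_{l\notin S}q(x_l)$. So $\Psi$ is a constant times $\prod_{j\in S}(v_j-\zeta_j)$ on $\Gamma$. $\square$

Let $d\mathcal A$ denote area on $\Gamma$, and define
$$\mathcal J(G)=\pi^{-d}\sum_{|S|=k+1}\int\!\!\int_\Gamma G\,e^{-\|\mathbf v\|^2}d\mathcal A\,d\mathbf v_{S^c}.$$
For a function $G$ and $(1,0)$-forms $\beta,\beta'$ on $X_k$, we have
$$\mathcal J(G)=d\cdot I_k(G),\qquad\mathcal J\big(G\langle\beta,\beta'\rangle_\Gamma\big)=I_k\big(G\langle\beta,\beta'\rangle_{X_k}\big).\tag{13}$$
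To see this, let $\omega=\frac{\mathrm i}2\sum dv_j\wedge d\bar v_j$, so that $\omega^{d-1}/(d-1)!=\sum_Sd\mathbf v_{S^c}$. Wedge this form with $\omega$, and then with $\frac{\mathrm i}2\beta\wedge\bar\beta'$.

We also use an area bound of Alexander, Hoffman and Osserman; see Brendle and Hung [7] for the general statement. A complex curve closed in $\mathbb C^m$, at distance $\varrho$ from the origin, has area at least $\pi(R^2-\varrho^2)$ in the ball of radius $R>\varrho$ about the origin. Integrating over $R$ gives
$$\int_\Gamma e^{-\|\mathbf v\|^2}d\mathcal A\ge\pi e^{-\varrho^2},\qquad\varrho=\operatorname{dist}(0,\Gamma).\tag{14}$$

*Lemma 3.2:* We have $I_{k+1}(1)=\binom{b+k+1}{k+1}$. For every bounded $1$-Lipschitz function $\phi:\mathbb C^m\to\mathbb R$,
$$|\mu_{k+1}(\phi)-\mu_k(\phi)|\le\frac{C\sqrt{(k+1)^3\,m\ln m}}{b+k+1}.$$

*Proof:* We may take $\phi$ smooth. Put $n=k+1$ and $s=2-1/\ln m$.

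For $l\in S$, the function $\alpha/dv_l$ on $\Gamma$ is a sum of at most $2n$ terms $\pm1/(v_l-\text{const})$. Also $|\alpha|_\Gamma\le|\alpha/dv_l|$ and $d\mathcal A=\sum_{l\in S}d^2v_l$. The integral of $|y-\text{const}|^{-s}$ over a disk of radius $R$ is at most $2\pi R^{2-s}/(2-s)$. Hence
$$\int_{\Gamma\cap\{\|\mathbf v\|\le R\}}|\alpha|_\Gamma^s\,d\mathcal A\le8\pi n^3R^{2-s}\ln m.$$
Integrating over $R$, and then using Jensen's inequality and (14), we obtain
$$\begin{aligned}\int_\Gamma|\alpha|_\Gamma^se^{-\|\mathbf v\|^2}d\mathcal A&\le8\pi n^3\ln m\int_{\varrho^2}^\infty u^{1-s/2}e^{-u}du\\&\le8\pi n^3\ln m\,(1+\varrho^2)^{1-s/2}e^{-\varrho^2}\\&\le8n^3\ln m\int_\Gamma(1+\|\mathbf v\|^2)^{1-s/2}e^{-\|\mathbf v\|^2}d\mathcal A.\end{aligned}$$
Since $\mu_k(\|\mathbf v\|^2)\le m$ and $(1+m)^{1-s/2}\le C$, Equation (13) gives
$$\mathcal J(|\alpha|_\Gamma^s)\le Cn^3m\ln m\;I_k(1).\tag{15}$$

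Let $F=\phi e^{-\|\mathbf v\|^2}$. In any coordinate $v_j$ on $\Gamma$, the function $F$ and its gradient vanish rapidly wherever some coordinate becomes infinite. The Cauchy–Pompeiu formula therefore gives
$$\pi F(\boldsymbol\zeta)=-\int\frac{\partial F/\partial\bar v_j}{v_j-\zeta_j}\,d^2v_j,$$
with the derivative taken along $\Gamma$. Sum over $j\in S$, integrate over $\mathbf v_{S^c}$, and sum over $S$. This yields
$$\begin{aligned}nI_{k+1}(\phi)&=\mathcal J\big(\phi\langle\alpha,\partial\|\mathbf v\|^2\rangle_\Gamma\big)-\mathcal J\big(\langle\alpha,\partial\phi\rangle_\Gamma\big)\\&=(b+n)I_k(\phi)-\mathcal J\big(\langle\alpha,\partial\phi\rangle_\Gamma\big).\end{aligned}\tag{16}$$
The second line uses (13) and the radial value of $\alpha$. All integrals converge absolutely by (15) and Hölder's inequality. Taking $\phi=1$ gives the formula for $I_{k+1}(1)$ by induction.

Let $s'>2$ be conjugate to $s$. Since $|\partial\phi|_\Gamma\le1$, Equation (13) gives
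$$\mathcal J(|\partial\phi|_\Gamma^{s'})\le\mathcal J(|\partial\phi|_\Gamma^2)\le I_k(1).$$
By Hölder's inequality, the last term of (16) has modulus at most $(Cn^3m\ln m)^{1/s}I_k(1)$. Since $1/s-1/2\le1/(2\ln m)$, this is at most $C\sqrt{n^3m\ln m}\,I_k(1)$. Now divide (16) by $nI_{k+1}(1)=(b+n)I_k(1)$. $\square$

### B. A Lower Bound Independent of Redundancy

The following argument is the classical estimate for the volume of a tube; see Gray [8] and, for singular varieties, Beltrán and Pardo [9]. The binomial coefficient that appears is the known degree of the secant variety of the rational normal curve.

*Lemma 3.3:* Let $L\ge1$ and $k=N-2L\ge1$. Every Vandermonde frame, of any size, satisfies
$$D(\mathcal F)\ge\frac k{k+1}\cdot\frac{k^2}{e^2N(N-L)}.$$

*Proof:* Take $m=N$ and $b=L$, and let the $x_j$ be the $N$th roots of unity. By (4), it suffices to bound the distance from a standard Gaussian $\mathbf w$ to the algebraic cone $\overline{X_k}$. Write $\mathbf w=\mathbf v+\mathbf y$, where $\mathbf v$ is a nearest point of this cone.

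The tangent cone at $\mathbf v$ is a complex cone of dimension $2L$ [10, §8]. So $\mathbf y$ is orthogonal to it, and lies in a subspace of dimension at most $k$ determined by $\mathbf v$. The set $\overline{X_k}\setminus X_k$ has dimension less than $2L$. The points $\mathbf w$ with a nearest point there thus form a semialgebraic set of real dimension less than $2N$. Hence $\mathbf v\in X_k$ almost surely.

On the normal bundle of $X_k$, the map $(\mathbf v,\mathbf y)\mapsto\mathbf v+\mathbf y$ has Jacobian $\det(I-A_{\mathbf y})$, where $A_{\mathbf y}$ is the shape operator. Complex submanifolds are minimal, so $A_{\mathbf y}$ has trace zero. At a nearest point, $I-A_{\mathbf y}$ is positive semidefinite. By the arithmetic–geometric mean inequality, the Jacobian there is at most $1$. Moreover $\mathbf y\perp\mathbf v$. The area formula and Lemma 3.2 now give
$$\mathbb P\big(\|\mathbf y\|^2\le\rho\|\mathbf w\|^2\big)\le\binom{N-L}k\,\mathbb P\big(\mathrm{Beta}(k,2L)\le\rho\big)\le\binom{N-L}k\binom{N-1}k\rho^k.$$
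The right side is at most $(\rho/\rho_0)^k$, where $\rho_0=k^2/(e^2N(N-L))$. Thus $D(\mathcal F)\ge\int_0^{\rho_0}\big(1-(\rho/\rho_0)^k\big)d\rho$, as claimed. $\square$

### C. Approximation on a Block

We return to the points $x_j=j$.

*Lemma 3.4:* Let $m=2b+1+K$ with $1\le K\le\ln^3m$, and let $\mathbf w\in\mathbb C^m$ be standard Gaussian. With probability at least $1/2$, there is a function $f$ of degree $b$, regular for some $J$, such that
$$\sum_{j\in[m]}|f(j)-w_j|^2\le CK^5\ln m/m.$$

*Proof:* The manifold $X_K$ corresponds to type $(b,b)$. Let $\mathcal G\subset X_K$ consist of the value vectors of regular functions. Almost every $\mathbf v\notin\mathcal G$ with $\|\mathbf v\|\le m$ has the property that, for each $T$ in (11), $\mathbf v_{T^c}$ lies in one of the sets $E_j$ given by Lemma 2.2 for $J=T^c$.

For each pair $(T,j)$, integrate first over $v_j$. This is an integral along a curve $\Gamma$ with $S=T\cup\{j\}$, and it is at most $m^{-13}e^{-\varrho^2}$. By (14) and (13), the total is at most $(K+1)m^{-13}\mathcal J(1)\le m^{-11}I_K(1)$. The event $\|\mathbf v\|>m$ has exponentially small probability. Hence $\mu_K(\mathcal G)\ge1-m^{-10}$.

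Apply Lemma 3.2 for $k=0,\dots,K-1$ to $\phi=\min(1,\operatorname{dist}(\cdot,\mathcal G))$. We get $\mathbb E\phi(\mathbf w)\le CK^{5/2}\sqrt{\ln m/m}=o(1)$, and Markov's inequality finishes the proof. $\square$

The function $f$ can be chosen measurably, from a countable dense subset of $\mathcal G$. We next move its poles into a fixed finite set.

*Lemma 3.5:* There is a set $Z\subset\mathbb C\setminus\mathbb Z$ of $O(m^3\ln^2m)$ points with the following property. For each regular $f$ there is a random $\tilde f\in\mathcal R(Z)$ with $\deg\tilde f\le\deg f+O(\ln m)$, $\sup_{\mathbb Z}|\tilde f|\le m^C$ and
$$\mathbb E\sum_{j\in[m]}|\tilde f(j)-f(j)|^2\le\frac Cm\Big(1+\max_{j\in[m]}|f(j)|^2\Big).$$

*Proof:* We first remove the distant poles. Let $R=2m+\frac12$ and $\beta(x)=x^\nu/(x^\nu-R^\nu)$. Then $|\beta|\le2^{1-\nu}$ on $[m]$, $|\beta|\le2R+1$ on $\mathbb Z$, and $|\beta(z)|\ge1/2$ for $|z|>5m$. Put
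$$f_1=f-\beta(x)\sum_{|z_i|>5m}\frac{c_i}{\beta(z_i)(x-z_i)}.$$
Its poles are simple, and lie among the $z_i$ with $|z_i|\le5m$ and the $\nu$ poles of $\beta$. We include the latter in $Z$. By (R1), some $\nu=O(\ln m)$ gives $|f_1-f|\le1/m$ on $[m]$ and $|f_1|\le m^C$ on $\mathbb Z$.

Let $|z|\le5m$ and $\delta=\operatorname{dist}(z,\mathbb Z)\ge m^{-25}$. Let $\sigma(z)$ be the largest integer power of $2$ not exceeding $\min(\delta,\sqrt\delta)/m$. Then
$$\sum_{j\in\mathbb Z}\frac{\sigma(z)^2}{|j-z|^2}\le C\sigma(z)^2(\delta^{-2}+\delta^{-1})\le\frac C{m^2}.\tag{17}$$
Associate with $z$ the corners of a square of the lattice $\sigma(z)(\mathbb Z+\mathrm i\mathbb Z)$ containing it. There are $O(\ln m)$ values of $\sigma$, and each gives $O(m^3)$ corners. Indeed, if $2m\sigma\le1$, the corners lie in $O(m)$ disks of radius $3m\sigma$. Otherwise they lie in a rectangle with sides $O(m)$ and $O(m^2\sigma^2)$.

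By (R2), the function $q^2/((x-z_i)^2\Omega)$ is bounded by $m^C$ on the disk $|x-z_i|\le\delta(z_i)/2$, and has modulus at least $m^{-C}$ at the center. By Jensen's formula, $O(\ln m)$ poles lie within $\delta(z_i)/4$ of $z_i$. So, for each $\sigma$, each corner is associated with $O(\ln m)$ poles. For every corner, include in $Z$ that many distinct new points within $\sigma/m$ of it. Each pole can then be given its own copies of its four corners.

Round the poles $z_i$ with $|z_i|\le5m$ independently to corners, with mean $z_i$, and let $\tilde z_i$ be the corresponding copies. Put
$$\tilde f=f_1\Pi,\qquad\Pi(x)=\prod_{|z_i|\le5m}\frac{x-z_i}{x-\tilde z_i}.$$
For $j\in\mathbb Z$ we have $\Pi(j)=\prod_i(1+\xi_{ij})$, where $\xi_{ij}=(\tilde z_i-z_i)/(j-\tilde z_i)$. These variables are independent over $i$, with
$$|\xi_{ij}|\le\frac{3\sigma(z_i)}{|j-z_i|}\le\frac3m,\qquad\mathbb E\xi_{ij}=O(m^{-2}).$$
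Thus $|\Pi(j)|\le e^3$, $\mathbb E\Pi(j)=1+O(1/m)$ and $\operatorname{Var}\Pi(j)\le C\sum_i\mathbb E|\xi_{ij}|^2$. By (17), $\sum_{j\in[m]}\mathbb E|\Pi(j)-1|^2\le C/m$. The result follows. $\square$

### D. The Trade-off

*Theorem 3.6:* Let $0<\epsilon\le1/2$, $r\ge1$ and $\theta=(1-2\epsilon)^2+1/r$. Then
$$\theta/30\le D_V(\epsilon,r)\le C\theta\ln^{13}(3/\theta).$$

*Proof:* Lemma 3.3 gives $D_V\ge(1-2\epsilon)^2/e^2$. Inequality (1) at $\epsilon=1/2$ and monotonicity give $D_V\ge1/(8er)$. Since $e^2+8e<30$, the lower bound follows.

For the upper bound, let $m$ be odd, and let $K$ be the least even integer above $C_1\ln^2m$. Given $\mathbf w$, use the function of Lemma 3.4 when it exists. Otherwise use the interpolant of degree $(m-1)/2$ on all of $[m]$ if it is regular, and zero if it is not. In the first two cases, apply Lemma 3.5.

The last case has probability at most $m^{-10}$, and $\mathbb E\|\mathbf w\|_\infty^2=O(\ln m)$. The hypotheses of Lemma 2.1 therefore hold with
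$$\ell=\frac m2-\frac K4+O(\ln m),\qquad\Delta=\frac{CK^5\ln m}m,\qquad B=m^C.$$
Here $\ell_0=O(\ln^2m)$, with a constant independent of $C_1$. Choosing $C_1$ large makes $\ell+\ell_0<m/2-1$. Hence
$$D_V\Big(\frac12-\frac1m,\ Cm^2\ln^2m\Big)\le\frac{C\ln^{11}m}{m^2}.$$
For small $\theta$, take an odd $m$ nearest to $c\,\theta^{-1/2}/\ln(1/\theta)$. Then $\epsilon\ge1/2-1/m$ and $r\ge1/\theta\ge Cm^2\ln^2m$, so the bound follows by monotonicity. For the remaining $\theta$, use $D_V\le1$. $\square$

## IV. SPARSITY ABOVE ONE HALF

For $\epsilon>1/2$, a block has a continuum of exact representations. We show that one of them has nearly all its poles extremely close to a fixed small set.

Fix $1/2<\epsilon<1$ and $0<\gamma<\epsilon/(1-\epsilon)$. Choose $\epsilon'\in(1/2,\epsilon)$ with $\gamma<\epsilon'/(1-\epsilon')$. Constants may now depend on these numbers, and $o(\cdot)$ refers to $r\to\infty$. Put
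$$m=\lceil\ln^2r\rceil,\quad n=\lfloor(1-\epsilon')m\rfloor,\quad a=m-2n-1,\quad\ell=n+a,$$
$$\tau=e^{-\sqrt{\ln r}},\qquad h=r^{-\gamma/2}.$$
Thus $\tau=r^{-o(1)}$, while $\tau$ is eventually smaller than every fixed power of $1/m$. Choose $J\subset[m]$ with $|J\cap[j]|=\lfloor j(2n+1)/m\rfloor$ for all $j\in[m]$, and let $A=[m]\setminus J$.

Call $\mathbf w\in\mathbb C^m$ *typical* if $\|\mathbf w\|_\infty\le m$, its interpolant $f$ on $J$ is regular, and $|w_l-f(l)|\ge1/m$ for all $l\in A$. By Lemma 2.2 and independence, a standard Gaussian vector is typical with probability $1-O(1/m)$. The estimates below are uniform over typical $\mathbf w$.

### A. A Family of Exact Representations

For $\mathbf u\in\mathbb C^A$, we seek an interpolant on all of $[m]$ of the form
$$f_{\mathbf u}(x)=c_0+\sum_{i=1}^n\frac{c_i}{x-z_i}-\sum_{l\in A}\frac{y_lu_l}{x-l-u_l}.$$
The $l$th term of the last sum contributes exactly $y_l$ at $x=l$. So the $m$ equations $f_{\mathbf u}(j)=w_j$ in the $m$ unknowns $(c_0,c_i,z_i,y_l)$ extend holomorphically to $u_l=0$. At $\mathbf u=0$ they are solved by the parameters of $f$ and $y_l=w_l-f(l)$.

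By (R1), the equations are holomorphic and bounded by $m^C$ on a polydisk of radius $m^{-C}$ about this solution. Their Jacobian is block triangular, with inverse bounded by $m^C$ because of (R3). The contraction mapping principle gives a holomorphic solution for $\|\mathbf u\|_\infty\le m^{-C}$.

Let $\mathbf z(\mathbf u)\in\mathbb C^\ell$ list the poles $z_i$ and $l+u_l$, and let $\mathbf G$ be its $\ell\times a$ derivative at $0$. By Cauchy's estimates, on the polydisk of radius $\tau$,
$$\|\mathbf z(\mathbf u)-\mathbf z(\mathbf u')-\mathbf G(\mathbf u-\mathbf u')\|\le m^C\tau\|\mathbf u-\mathbf u'\|\le\tfrac12\sqrt\tau\,\|\mathbf u-\mathbf u'\|.\tag{18}$$
We write $\mathbf G_T$ for the submatrix with rows in $T$.

*Lemma 4.1:* If $U$ is a uniformly random $a$-element subset of $[\ell]$, then $\mathbb E\ln|\det\mathbf G_U|=O(m\ln m)$.

*Proof:* Let a dot denote $\partial/\partial u_l$ at $0$. The function $\dot f(x)-y_l/(x-l)$, where $\dot f$ is the variation of $c_0+\sum c_i/(x-z_i)$, vanishes on $J$. It has denominator $(x-l)q^2$ and a numerator of degree at most $2n+1$, which must be a multiple of $\Omega$. Comparing the residue at $l$ and the double pole at $z_i$ gives
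$$\dot z_i=-\frac{\Omega(z_i)}{c_i\,q'(z_i)^2}\cdot\frac{y_l\,q(l)^2}{\Omega(l)}\cdot\frac1{z_i-l}.\tag{19}$$
The first two factors have modulus $m^{O(1)}$. The remaining rows of $\mathbf G$ form the identity.

Let $P=\{z_1,\dots,z_n\}$. Up to $O(m\ln m)$, the quantity $\ln|\det\mathbf G_U|$ is therefore $\ln|\det(1/(z-l))_{z\in P',\,l\in A'}|$. Given their common size $s$, the sets $P'\subseteq P$ and $A'\subseteq A$ are independent and uniform. Let $\mathcal E(X,Y)$ be the mean of $\ln|x-y|$ over pairs of distinct points $x\in X$, $y\in Y$. By Cauchy's determinant formula, the conditional expectation of this logarithm is
$$\binom s2\big(\mathcal E(P,P)+\mathcal E(A,A)\big)-s^2\mathcal E(P,A).\tag{20}$$

Write $\approx$ for equality up to $O(\ln m/m)$. By (R1), $\mathcal E(P,J)$ and $\mathcal E(A,J)$ are $O(\ln m)$. Averaging the logarithms of the last two relations in (R2) gives
$$\mathcal E(P,P)\approx\mathcal E(P,J),\qquad\mathcal E(P,A)\approx\mathcal E(A,J).$$
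For $x\in P\cup A$, the sequence $\ln\max(|x-j|,m^{-25})$, $j\in[m]$, has size and total variation $O(\ln m)$. Since $J$ is evenly spaced, summation by parts shows that its means over $J$ and $A$ differ by $O(\ln m/m)$. Hence
$$\mathcal E(P,J)\approx\mathcal E(P,A),\qquad\mathcal E(A,J)\approx\mathcal E(A,A).$$
The three means in (20) thus agree up to $O(\ln m/m)$, and (20) is $O(m\ln m)$. $\square$

*Lemma 4.2:* Let $\mathbf u$ be uniform on the set where $\tau/2\le|u_l|\le\tau$ for all $l\in A$. For every $T\subseteq[\ell]$ and all points $t_i\in\mathbb C$,
$$\mathbb P\big(|z_i(\mathbf u)-t_i|\le h\text{ for all }i\in T\big)\le r^{o(m)}h^{2a|T|/\ell}.$$

*Proof:* Let $\rho(T)$ count the singular values of $\mathbf G_T$ that are at least $\sqrt\tau$. Since $\|\mathbf G\|\le m^C$,
$$\ln|\det\mathbf G_U|\le Cm\ln m-\tfrac12(a-\rho(U))\sqrt{\ln r}.$$
By Lemma 4.1, $\mathbb E(a-\rho(U))=o(m)$. Deleting a row lowers $\rho$ by $0$ or $1$, so $\rho(T)\ge|T\cap U|-(a-\rho(U))$. Averaging over $U$ gives $\rho(T)\ge a|T|/\ell-o(m)$.

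Put $\rho=\rho(T)$, and choose a $\rho$-dimensional subspace on which $\|\mathbf G_T\mathbf u\|\ge\sqrt\tau\|\mathbf u\|$. By (18), two points of the event in the same translate of this subspace are within $4h\sqrt{m/\tau}$ of each other. The event therefore has volume at most $(16\pi mh^2/\tau)^\rho(\pi m\tau^2)^{a-\rho}$. Dividing by $(3\pi\tau^2/4)^a$ gives at most $r^{o(m)}h^{2\rho}$. $\square$

### B. Choosing the Nodes

The next lemma is one round of the minimal fragment argument of Park and Pham [11], applied to a spread distribution in the sense of Frankston, Kahn, Narayanan and Park [12]. We include the proof because we need the prefactor $\Lambda$.

*Lemma 4.3:* Let $\mathcal S$ be a random $\ell$-element subset of a finite set, with $\mathbb P(T\subseteq\mathcal S)\le\Lambda\kappa^{|T|}$ for all $T$. Let $W$ contain each element independently with probability $p\ge\kappa$. Then, except with probability $\Lambda2^\ell(\kappa/p)^t$, some $S$ in the support of $\mathcal S$ has $|S\setminus W|<t$.

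*Proof:* For $S$ in the support, let $T(S,W)$ be a smallest set of the form $S'\setminus W$, where $S'\subseteq S\cup W$ is in the support. Then $T(S,W)\subseteq S$. If $W$ fails, all these sets have at least $t$ elements. Since $\mathcal S$ always contains one of them, $1\le\Lambda\sum_T\kappa^{|T|}$, summed over the distinct ones. The failure probability is thus at most
$$\Lambda\sum_{(W,T)}\mathbb P(W)\kappa^{|T|}\le\Lambda(\kappa/p)^t\sum_{(W,T)}\mathbb P(W\cup T),$$
where $\mathbb P(Y)$ is the probability of drawing the set $Y$. For each $Y=W\cup T$ that occurs, fix one member $S_Y\subseteq Y$ of the support. Minimality forces $T=S_Y\setminus W\subseteq S_Y$. So each $Y$ arises from at most $2^\ell$ pairs. $\square$

We can now prove the second main result.

*Theorem 4.4:* For fixed $1/2\le\epsilon<1$,
$$D_V(\epsilon,r)=r^{-\epsilon/(1-\epsilon)+o(1)}\qquad\text{as }r\to\infty.$$

*Proof:* The lower bound is (1), and the case $\epsilon=1/2$ follows from Theorem 3.6. With the notation above, it remains to show that $D_V(\epsilon,r)\le r^{-\gamma+o(1)}$.

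Let $\mathcal L_\eta$ be the square lattice of mesh $\eta$, restricted to a disk of radius $m^C$ that contains the unit neighborhoods of all the poles. For typical $\mathbf w$ and $\mathbf u$ as in Lemma 4.2, round each $z_i(\mathbf u)$ to the nearest point of $\mathcal L_h$. This gives a random $\ell$-element subset of $[\ell]\times\mathcal L_h$. It satisfies the hypothesis of Lemma 4.3 with $\Lambda=r^{o(m)}$ and $\kappa=h^{2a/\ell}$.

Put $\nu=\lceil2\gamma\rceil$, $p=r^\xi\kappa$ and $t=\xi m$. Choose the constant $\xi>0$ so small that $p<1$ for large $r$ and
$$\epsilon'+\nu\xi<\epsilon,\qquad\xi+\gamma(1-\epsilon')/\epsilon'<1.$$
The failure probability is at most $r^{o(m)-\xi^2m}=o(1)$, and $\mathbb E|W|=r^{\xi+\gamma n/\ell+o(1)}=o(r)$. By Fubini's theorem and Markov's inequality, we can fix $W$ with $|W|=o(r)$ that succeeds for Gaussian $\mathbf w$ with probability $1-o(1)$.

Let $Z$ consist of the lattice points occurring in $W$, the points of $\mathcal L_{r^{-1/4}}$, and the points $j+\mathrm ih$ for $j\in[m]$, with integers removed. Then $|Z|=o(r)$.

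On success, some $f_{\mathbf u}$ has all but $\xi m$ of its poles within $h$ of $Z$. Its coefficients are at most $m^C$, and its poles are at least $\tau/2$ from $\mathbb Z$. Given distinct points $t_1,\dots,t_s$ within $\eta\le\tau/4$ of a pole $z$, replace $1/(x-z)$ by
$$\frac1{x-z}\Big(1-\prod_{i=1}^s\frac{z-t_i}{x-t_i}\Big).$$
This function has poles only at the $t_i$. On $\mathbb Z$ it differs from $1/(x-z)$ by at most $(2/\tau)(4\eta/\tau)^s$. For the poles within $h$ of $Z$, take $s=1$ and $\eta=h$. For the others, take $s=\nu$ points of $\mathcal L_{r^{-1/4}}$ and $\eta=\nu r^{-1/4}$. We obtain a function in $\mathcal R(Z)$ with at most $\ell+\nu\xi m$ poles. It is within $hr^{o(1)}$ of $\mathbf w$ on $[m]$ and is bounded by $r^{o(1)}$ on $\mathbb Z$.

On failure with $\|\mathbf w\|_\infty\le m$, use $-\mathrm ih\sum_jw_j/(x-j-\mathrm ih)$. This has at most $m$ poles, is bounded by $m^C$ on $\mathbb Z$, and has error at most $m^2h$ in each coordinate. If $\|\mathbf w\|_\infty>m$, use zero, which contributes at most $e^{-m^2/2}\le h^2$ to the mean squared error.

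The mean degree is at most $(\epsilon'+\nu\xi+o(1))m$. Lemma 2.1 applies with $\Delta=h^2r^{o(1)}$, $B=r^{o(1)}$ and $\ell_0=O(\ln m\ln r)=o(m)$. It gives $D_V(\epsilon,r)\le r^{-\gamma+o(1)}$. $\square$

## V. CONCLUSION

We have determined the average distortion of the best Vandermonde frames up to logarithmic factors for $\epsilon\le1/2$, and up to a factor $r^{o(1)}$ for $\epsilon>1/2$. Below one half there is a distortion floor, which vanishes with exponent $2$ at the transition. From one half onward, Vandermonde frames attain the best exponent available to any frame.

Several questions remain. We have not optimized the power of the logarithm in (2), and we do not know whether any logarithm is needed. The nodes in Section IV are chosen at random, and the encoding tables, although independent of $N$, are very large. Finally, our constructions use nodes off the unit circle. It would be interesting to locate the corresponding transition when all nodes must lie on it.

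## REFERENCES

[1] M. Akçakaya and V. Tarokh, "Performance bounds on sparse representations using redundant frames," arXiv:cs/0703045, 2007.

[2] A. K. Fletcher, S. Rangan, V. K. Goyal and K. Ramchandran, "Denoising by sparse approximation: Error bounds based on rate-distortion theory," *EURASIP J. Appl. Signal Process.*, article 26318, 2006.

[3] D. M. Ostrovskii, "Near-optimal and tractable estimation under shift-invariance," arXiv:2411.03383.

[4] Y. Belov, A. Borichev and A. Kuznetsov, "Exponential approximation and meromorphic interpolation," arXiv:2412.20224.

[5] B. Klartag, "Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets," arXiv:1702.02315.

[6] D. J. Newman, "Rational approximation to $|x|$," *Michigan Math. J.*, vol. 11, pp. 11–14, 1964.

[7] S. Brendle and P.-K. Hung, "Area bounds for minimal surfaces that pass through a prescribed point in a ball," *Geom. Funct. Anal.*, vol. 27, pp. 235–239, 2017.

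[8] A. Gray, *Tubes*, 2nd ed. Birkhäuser, 2004.

[9] C. Beltrán and L. M. Pardo, "Estimates on the distribution of the condition number of singular matrices," *Found. Comput. Math.*, vol. 7, pp. 87–134, 2007.

[10] E. M. Chirka, *Complex Analytic Sets*. Kluwer, 1989.

[11] J. Park and H. T. Pham, "A proof of the Kahn–Kalai conjecture," *J. Amer. Math. Soc.*, vol. 37, pp. 235–243, 2024.

[12] K. Frankston, J. Kahn, B. Narayanan and J. Park, "Thresholds versus fractional expectation-thresholds," *Ann. of Math.*, vol. 194, pp. 475–495, 2021.
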